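\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{A Convexity Obstruction to KL Duality for the\\ Risk-Sensitive Schr\"odinger Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kullback--Leibler (KL) minimum under two marginal constraints is a convex
function of the marginals. This letter derives from that observation a short
proof of Behjoo's theorem: for scalar Brownian dynamics without potential and
risk parameter $\theta\in(0,1)$, the fixed-point value $J_\theta$ of the
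risk-sensitive Schr\"odinger bridge is not such a minimum, even after
rescaling and adding a function of the initial law. As in the original work,
$J_\theta$ is evaluated at the terminal multiplier, taken to be unique up to
a constant. The proof uses only constant controls. Steering two Gaussians and
their average by the same drift $m$ violates convexity by
$\theta^{-1}\log\cosh(\theta m)$, which no function of the initial law can
absorb. The original regularity hypothesis on the reference measure is not
needed. For the same dynamics, convexity also excludes a KL representation of
the hard-constrained value for every $\theta>0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The classical Schr\"odinger bridge is the Kullback--Leibler (KL) projection
of a reference process onto the path laws with two prescribed
marginals~\cite{leonard,cgp}. Behjoo~\cite{behjoo} replaced its expected cost
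by the entropic risk $\frac1\theta\log\EE\,e^{\theta\,\mathrm{cost}}$ and
proved that the resulting fixed-point value $J_\theta$ is not the value of a
KL projection of any reference with a regular endpoint law. That proof solves
a Riccati shooting problem, reduces the KL problem to its endpoints, passes to
a point-mass limit, derives a heat equation, and refutes it by a second-order
expansion in the target variance. This letter gives a proof with none of these
steps.

The idea is to compare what the two values do under mixing. Averaging two path
laws averages their marginals and cannot raise their mean divergence from the
reference. Entropic risk behaves in the opposite way: it charges for the
uncertainty about which of the two cases occurs. For constant controls the
charge can be computed exactly, and it is unbounded.

\paragraph*{Contributions}
For scalar Brownian dynamics without potential, and with the definitions
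of~\cite{behjoo} recalled in Section~\ref{sec:rsb}, we give
(i) an elementary proof of the main theorem \cite[Prop.~3]{behjoo}, for every
$\theta\in(0,1)$ and with no regularity assumption on the reference
(Proposition~\ref{prop:main});
(ii) the corresponding statement for the hard-constrained value $\cJ_\theta$
and every $\theta>0$ (Proposition~\ref{prop:hard}), where
\cite[Prop.~4]{behjoo} sketches a proof for small $\theta$ and regular
references; and
(iii) a second short proof of the main theorem that tests only Gaussian
marginals, for references whose transition density has a Gaussian lower bound
(Proposition~\ref{prop:gauss}).

\paragraph*{Related work}
The formulation and the theorem are due to~\cite{behjoo}, which also contains
the case of Lemma~\ref{lem:drift} with a deterministic start. Exponential cost
criteria originate in~\cite{jacobson}, and completing the square is a known
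way to solve them~\cite{duncan}. Convexity of the value in the marginals is
standard in stochastic optimal transport, where it is used to prove
duality~\cite{mikami}, \cite[Lemma~3.15]{tan}; here it is used to disprove a
representation. Gaussian covariance steering under an exponential criterion is
studied in~\cite{cherian}. No result of these papers is used in the proofs.

\section{Preliminaries: the KL projection}
\label{sec:prelim}

We write $\cN(m,s)$ for the Gaussian law of mean $m$ and variance $s$, and
$\cM$ for the absolutely continuous laws on $\RR$ with full support and finite
second moment. A \emph{reference} is any probability measure $R$ on
$C([0,1];\RR)$. Its projection value is
\begin{equation}
\label{eq:IR}
I_R(\mu_0,\mu_1):=\inf_{Q:\,Q_0=\mu_0,\,Q_1=\mu_1}\KL(Q\|R)\in[0,\infty],
\end{equation}
where $Q_t$ is the time-$t$ marginal of the path law $Q$.

\section{The risk-sensitive bridge}
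\label{sec:rsb}

We work in the setting of \cite[Prop.~3]{behjoo}: dimension one, unit noise,
no background drift and no potential. The state and its cost are
\begin{equation}
\label{eq:sde}
X_t=X_0+\int_0^t u_r\,dr+W_t,\qquad K^u=\frac12\int_0^1u_t^2\,dt,
\end{equation}
where $X_0\sim\mu_0$, the Brownian motion $W$ is independent of $X_0$, and
$u_t=u_t(X_t)$ is a Markov control of finite energy. A terminal cost $\lambda$
has the \emph{soft value}
\begin{equation}
\label{eq:soft}
S_\theta(\lambda):=\inf_u\frac1\theta\log
\EE\exp\bigl(\theta[K^u+\lambda(X_1)]\bigr).
\end{equation}
As in \cite[eq.~(6)]{behjoo}, the expectation is over the whole path, the
initial state included.

\begin{definition}[Bridge value~\cite{behjoo}]
\label{def:J}
A \emph{multiplier} for $(\mu_0,\mu_1)$ is a terminal cost $\lambda$ whose
optimal control in \eqref{eq:soft} gives $X_1\sim\mu_1$. The
\emph{fixed-point value} is
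\begin{equation}
\label{eq:J}
J_\theta(\mu_0\to\mu_1):=S_\theta(\lambda)-\int\lambda\,d\mu_1 .
\end{equation}
\end{definition}

Here, as in~\cite{behjoo}, the definition takes the multiplier to be unique up
to an additive constant, which cancels in \eqref{eq:J}. We do not study
uniqueness. No existence theory is needed, because every multiplier we use is
written down. The \emph{hard value} involves no multiplier:
\begin{equation}
\label{eq:hard}
\cJ_\theta(\mu_0\to\mu_1):=\inf_{u:\,X_1\sim\mu_1}\frac1\theta\log\EE\,e^{\theta K^u}.
\end{equation}

\section{Convexity rules out a KL dual}
\label{sec:no-kl}

\subsection{Two lemmas}

\begin{lemma}[Convexity]
\label{lem:convex}
For any reference $R$ and any laws $\mu^\pm,\nu^\pm$,
\[
I_R\Bigl(\frac{\mu^++\mu^-}{2},\frac{\nu^++\nu^-}{2}\Bigr)
\le\frac{I_R(\mu^+,\nu^+)+I_R(\mu^-,\nu^-)}{2}.
\]
\end{lemma}

\begin{proof}
If $Q^\pm$ has marginals $(\mu^\pm,\nu^\pm)$, then $\frac12(Q^++Q^-)$ has the
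averaged marginals. Apply the convexity of $\KL(\cdot\|R)$ and take infima.
\end{proof}

Let $T_m\mu:=\mu*\cN(m,1)$, the terminal law reached from $\mu$ by the
constant control $m\in\RR$.

\begin{lemma}[Constant drift]
\label{lem:drift}
Let $\mu$ have mean $a$ and a finite moment-generating function on $\RR$. Then
$\lambda(y)=-my$ is a multiplier for $(\mu,T_m\mu)$, and
\begin{equation}
\label{eq:value}
J_\theta(\mu\to T_m\mu)=\frac{1+\theta}{2}\,m^2
+\frac1\theta\log\int e^{-\theta m(x-a)}\mu(dx).
\end{equation}
\end{lemma}

\begin{proof}
For every control, \eqref{eq:sde} gives the pathwise identity
\[
K^u-mX_1=\frac12\int_0^1(u_t-m)^2dt-\frac{m^2}{2}-m(X_0+W_1).
\]
The law of $X_0+W_1$ does not depend on $u$. Hence $u\equiv m$ is the optimal
control in \eqref{eq:soft}, and it gives $X_1\sim T_m\mu$. Since
$\EE\,e^{-\theta mW_1}=e^{\theta^2m^2/2}$,
\[
S_\theta(\lambda)=-\frac{m^2}{2}+\frac{\theta m^2}{2}
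+\frac1\theta\log\int e^{-\theta mx}\mu(dx).
\]
Subtracting $\int\lambda\,d(T_m\mu)=-m(a+m)$ yields \eqref{eq:value}.
\end{proof}

\subsection{No reference represents the fixed-point value}

\begin{proposition}[No reference, regular or not]
\label{prop:main}
Let $\theta\in(0,1)$. For the dynamics \eqref{eq:sde} and the value of
Definition~\ref{def:J}, there are no reference $R$, constant $\beta>0$ and
function $C:\cM\to\RR$ such that
\begin{equation}
\label{eq:rep}
J_\theta(\mu_0\to\mu_1)=\beta\,I_R(\mu_0,\mu_1)+C(\mu_0)
\end{equation}
for all $\mu_0,\mu_1\in\cM$ at which $J_\theta$ is defined.
\end{proposition}

\begin{proof}
Take $\mu^\pm=\cN(\pm1,1)$ and $\bar\mu=\frac12(\mu^++\mu^-)$. These laws and
their images under $T_m$ lie in $\cM$, and
$T_m\bar\mu=\frac12(T_m\mu^++T_m\mu^-)$. The centred moment-generating
function is $e^{z^2/2}$ for $\mu^\pm$ and $e^{z^2/2}\cosh z$ for $\bar\mu$. By
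Lemma~\ref{lem:drift},
\begin{align*}
J_\theta(\mu^\pm\to T_m\mu^\pm)&=\tfrac{1+2\theta}{2}\,m^2,\\
J_\theta(\bar\mu\to T_m\bar\mu)&=\tfrac{1+2\theta}{2}\,m^2+\tfrac1\theta\log\cosh(\theta m).
\end{align*}
If \eqref{eq:rep} holds, then $J_\theta-C=\beta I_R$ obeys the inequality of
Lemma~\ref{lem:convex}. The quadratic terms cancel and leave
\begin{equation}
\label{eq:gap}
\frac1\theta\log\cosh(\theta m)\le C(\bar\mu)-\frac{C(\mu^+)+C(\mu^-)}{2}
\end{equation}
for every $m$. The left side is unbounded in $m$ and the right side is a
constant, a contradiction.
\end{proof}

Restricted to endpoint-regular $R$, this is \cite[Prop.~3]{behjoo}. The left
side of \eqref{eq:gap} tends to $0$ as $\theta\downarrow0$, in agreement with
the classical theory.

\begin{remark}[Other references]
\label{rem:other}
The proof uses nothing about $I_R$ beyond Lemma~\ref{lem:convex}. It therefore
applies to any convex functional of $Q$ in place of $\KL(Q\|R)$. This covers
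finite reference measures of any positive mass. It also covers a fixed kernel
$R^x$ started from $\mu_0$, because $\KL$ is jointly convex and
$\mu_0\mapsto\int R^x\mu_0(dx)$ is affine. In particular no reference serves
two distinct values of $\theta\in[0,1)$, since one of them is positive; this
is \cite[Prop.~2]{behjoo}.
\end{remark}

\begin{remark}[Scope]
The argument uses the randomness of $X_0$ inside the exponential in
\eqref{eq:soft}, and it varies the initial law, as \eqref{eq:rep} allows. It
does not reproduce the point-mass formula or the heat-equation defect that
\cite{behjoo} computes on the way to the theorem.
\end{remark}

\subsection{No reference represents the hard value}

For $\cJ_\theta$, convexity already fails in the terminal law alone.

\begin{proposition}[Hard value, every $\theta>0$]
\label{prop:hard}
Let $\theta>0$ and let $\mu$ be a law on $\RR$ with finite second moment. For
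the dynamics \eqref{eq:sde}, there are no reference $R$ and constants
$\beta>0$, $c\in\RR$ such that $\cJ_\theta(\mu\to\nu)=\beta I_R(\mu,\nu)+c$
for all $\nu\in\cM$.
\end{proposition}

\begin{proof}
Suppose there are, and let $\nu=\frac12(T_0\mu+T_m\mu)$. The constant control
gives $\cJ_\theta(\mu\to T_m\mu)\le m^2/2$ for every $m$, so
Lemma~\ref{lem:convex} yields
\begin{equation}
\label{eq:upper}
\cJ_\theta(\mu\to\nu)\le m^2/4 .
\end{equation}
Choose $L>0$ with $T_0\mu([-L,L])\ge\frac56$, and let $m\ge2L$. For any
control with $X_1\sim\nu$,
\[
\PP(X_1\ge m-L)\ge\tfrac5{12},\qquad \PP(X_0+W_1>L)\le\tfrac16 .
\]
With probability at least $\frac14$, therefore,
$\int_0^1u_t\,dt=X_1-X_0-W_1\ge m-2L$, and then $K^u\ge\frac12(m-2L)^2$ by
Cauchy--Schwarz. Thus
\[
\cJ_\theta(\mu\to\nu)\ge\tfrac12(m-2L)^2-\tfrac1\theta\log4,
\]
which contradicts \eqref{eq:upper} for large $m$.
\end{proof}

\section{The Gaussian case: a second proof}
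\label{sec:gaussian}

The proof of Proposition~\ref{prop:main} evaluates $J_\theta$ at a Gaussian
mixture. For regular references even this can be avoided. The alternative
proof below needs Definition~\ref{def:J} only for Gaussian pairs, and its
affine multipliers belong to the quadratic family through which
\cite[Sec.~V]{behjoo} evaluates such pairs.

Assume that under $R$ the conditional law of $X_1$ given $X_0=x$ has a density
$\rho(x,\cdot)$ with
\begin{equation}
\label{eq:lower}
\rho(x,y)\ge e^{-A(1+x^2+y^2)}\qquad\text{for some }A>0 .
\end{equation}
This follows from the lower bound $c^{-1}e^{-\Lambda|y-m_0(x)|^2}$, with $m_0$
of at most linear growth, in the definition of endpoint regularity
\cite[Def.~2]{behjoo}. (That bound is printed for the joint endpoint density,
where it would force infinite mass. We read it as a bound on the conditional
density, which is how \cite{behjoo} uses it. Proposition~\ref{prop:main} does
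not depend on the reading.)

\begin{proposition}[Gaussian marginals suffice]
\label{prop:gauss}
Let $\theta\in(0,1)$ and let $R$ satisfy \eqref{eq:lower}. Then, for every
$\beta>0$ and every $C$, \eqref{eq:rep} fails for some pair $\mu_0=\cN(0,s)$,
$\mu_1=\cN(m,s+1)$ with $s>0$.
\end{proposition}

\begin{proof}
Suppose \eqref{eq:rep} holds for all these pairs, and fix $s$. By
Lemma~\ref{lem:drift}, $J_\theta(\mu_0\to\mu_1)=\frac12(1+\theta+\theta s)m^2$.
In particular $I_R(\mu_0,\mu_1)$ is finite, and so is $H:=\KL(\mu_0\|R_0)$,
because passing to a marginal cannot increase $\KL$. Let $g\le1$ be the
density of $\mu_1$, and define $Q$ by
\[
\frac{dQ}{dR}=\frac{d\mu_0}{dR_0}(X_0)\,\frac{g(X_1)}{\rho(X_0,X_1)} .
\]
Its endpoint law is $\mu_0\otimes\mu_1$, so \eqref{eq:lower} gives
\[
I_R(\mu_0,\mu_1)\le\KL(Q\|R)\le H+A(2+2s+m^2).
\]
Insert this in \eqref{eq:rep}, divide by $m^2$ and let $m\to\infty$. The
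result is $1+\theta+\theta s\le2\beta A$, which is false for large $s$.
\end{proof}

\section{Conclusion}

For scalar Brownian dynamics, the absence of a KL dual for the risk-sensitive
bridge comes down to a failure of convexity in the marginals. Constant
controls exhibit the failure for the fixed-point value, and a mixture of two
distant targets exhibits it for the hard value. Neither argument requires
anything of the reference. Existence and uniqueness of the multiplier for
general marginals are not addressed here.

\end{document}
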